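# Limits of Cross-Layer Conservation in a Simplified Transformer for In-Context Associative Recall

Claude

*Autonomous unpublished manuscript*

## Abstract

Varre and Flammarion [2026] explain how a simplified two-layer transformer forms a recall circuit through a conservation law, which ties the sharpness of a first-layer head to its second-layer scale $\beta$. We determine how far this law extends in their model. It is the restriction to a curve of a differential constraint that holds on every prompt. For permutations of length $n\ge3$ and an analytic, positive first-layer attention kernel with positive derivative, the constraint is integrable if and only if the kernel is a polynomial of degree at most two. With softmax, no differentiable function that depends on $\beta$ is conserved on all prompts.

We then construct examples in which this failure destroys the circuit. Starting from uniform attention and scale $\beta_0$, the model is trained to convergence on a sequence of realigned recall tasks, with distinct responses and label-smoothed cross-entropy. We treat one head whose target offset changes at every switch, and $n$ equally initialized heads whose targets are exchanged in pairs. With softmax, every successful switch strictly lowers $\beta$, and after finitely many tasks the model is permanently at chance. The number of tasks learned is asymptotic to $c\beta_0^{12}$ as $\beta_0\to\infty$. If the exponential is replaced by its second-order Taylor polynomial, every task is learned.

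## 1 Introduction

An induction circuit needs two attention layers to cooperate [Olsson et al., 2022]. The first brings earlier tokens to the current position, and the second compares them with a query. A theory of how the circuit is learned must therefore explain how the two layers move together.

Varre and Flammarion [2026] give such an explanation for a task in which the keys are permutations of $n$ symbols. While the first head is being learned, its logit gap $\alpha$ and its second-layer scale $\beta$ keep the quantity

$$E=\beta^2-4f(\alpha),\qquad f(0)=0,\quad f'(\alpha)=\frac{n-1}{n^2}(e^\alpha+n-1)(1-e^{-\alpha}) \tag{1}$$

constant. The law is unusual because it passes through a softmax, and it yields the length of the first training plateau. Their derivation uses a symmetry that keeps all but one of the head's logits equal. The balance laws of linear networks need no such symmetry, since they hold for all data. This raises two questions. Is (1) a special case of a law that holds on every prompt? If not, can training change $E$ substantially?

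We answer both. Behind (1) lies an identity $d(\beta^2)=\frac4nZ\,dY$, where $Z$ and $Y$ are explicit functions of the first-layer logits. On a curve this identity can always be integrated. In higher dimension, the change in $\beta^2$ depends on the path taken by the logits. In the settings that we study, a head that moves from one target offset to another always bends its path in the same direction, so the violations of (1) add up.

**Contributions.**

1. We classify the per-prompt conservation laws of the simplified model for $n\ge3$ and every non-quadratic kernel satisfying Assumption 2.1: none involves the second layer. For kernels of degree at most two we give a cross-layer law explicitly (Theorem 3.1).
2. For the two families of task sequences in Section 2.3, we prove that with softmax $E$ strictly decreases from task to task, and that the circuit is lost after finitely many tasks at every initial scale (Theorem 3.2). A quadratic kernel prevents this (Proposition 3.3).
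3. In the same settings we find the leading term of the drift at large scale, and hence the asymptotic lifetime of the softmax circuit (Theorem 3.4).

### 1.1 Related works

**Conservation laws.** The closest work is Varre and Flammarion [2026], whose model we use. Marcotte et al. [2023] count conservation laws through Lie brackets, and the proof of Theorem 3.1(c) follows their method. Marcotte et al. [2025] classify the laws of one attention layer and exclude certain laws across residual connections. Multi-head and composite architectures are treated by Tran et al. [2026], Nguyen and Montúfar [2026] and the preprint *Beyond Homogeneity* [2027]. The attention laws in these works compare Gram matrices of adjacent linear maps. The model studied here has an additional constraint, created by its permutation inputs, and we ask whether it is integrable. Tian et al. [2024] relate attention logits to MLP weights, under additional assumptions in the softmax case.

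**Path dependence.** Li et al. [2022] show that commuting parametrizations give mirror flows, and that commutativity is necessary for such a description. Computing the effect of a non-integrable constraint as an integral of curvature is classical [Montgomery, 2002]. Our work lies in finding the sign of this integral along the paths that gradient flow selects.

**Softmax dynamics.** Varre et al. [2026] prove that gradient flow sharpens a softmax trained jointly with a value matrix on one task, and they also consider other kernels. Their Lyapunov function contains the differences $e^{-w_i}-e^{-w_j}$, which we use as coordinates. The Taylor kernel of Proposition 3.3 appears in de Brébisson and Vincent [2016] and Arora et al. [2024].

**Loss of plasticity.** Networks trained on many tasks in turn can stop learning [Dohare et al., 2024], and this includes language models [Hernandez-Garcia et al., 2026]. Joudaki et al. [2026] describe invariant manifolds that trap training. The set $\{\beta=0\}$ is such a manifold. In our examples we prove that training reaches it, and we count the tasks that this takes. Training each task to convergence follows Evron et al. [2022].

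## 2 Problem Setting

**Notation.** $S_n$ is the symmetric group on $\{1,\dots,n\}$, $e_i$ is a standard basis vector, and $\mathbf 1$ is the all-ones vector. We put $m=n-2$.

### 2.1 In-context associative recall and its realignments

A prompt lists all $n!$ permutations $\pi=(\pi_0,\dots,\pi_{n-1})$ of $n$ symbols, each followed by a response from a set $\mathcal R$ with $|\mathcal R|\ge2$. It ends with a query permutation $q$. We identify a candidate $\pi$ with the element $\sigma\in S_n$ given by $\pi_{n-\sigma(h)}=q_{n-h}$, and write $r(\sigma)$ for its response.

The task of Varre and Flammarion is to output $r(\mathrm{id})$. More generally, the task with *alignment* $\rho\in S_n$ is to output $r(\rho)$. For example, $\rho(h)=n+1-h$ asks for the response of the reversed query.

### 2.2 The simplified model

We use the architecture defined by their assumptions A0–A3. Head $h\in\{1,\dots,k\}$ has logits $w^h\in\mathbb R^n$ over the $n$ positions before a response, and a second-layer scale $\beta_h$. Its output is compared with the query token $q_{n-h}$. We drop terms common to all candidates and normalize the constant multiplying the scores to one. With $b_h=\beta_h^2$, the model is

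$$a^h_i=\frac{\psi(w^h_i)}{Z_h},\qquad Z_h=\sum_i\psi(w_i^h),\qquad s(\sigma)\propto\exp\Big(\sum_{h=1}^k b_h\,a^h_{\sigma(h)}\Big),\qquad \mathbf p=\sum_\sigma s(\sigma)e_{r(\sigma)}. \tag{2}$$

Their model has $\psi=\exp$ and $k=n-1$. We allow other first-layer kernels.

**Assumption 2.1 (Kernel).** *The kernel $\psi$ is real analytic on an open interval $I\ni0$, with $\psi>0$ and $\psi'>0$. The logits lie in $I$.*

A *conservation law* is a $C^1$ function, defined on an open set of parameters with all $\beta_h>0$, that is constant under gradient flow on the loss of each single prompt. The prompt carries its correct label $r(\mathrm{id})$. The loss may be the dot-product loss $1-\mathbf p_{r(\mathrm{id})}$ or the cross-entropy $-\log\mathbf p_{r(\mathrm{id})}$. All gradients are Euclidean in $(w,\beta)$.

### 2.3 The sequential problem setup

The next two assumptions concern our examples only. Theorem 3.1 does not use them.

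**Assumption 2.2 (Loss).** *The responses in a prompt are distinct, and the loss is cross-entropy with label smoothing $\eta\in(0,1)$:*

$$\mathcal L_\rho=-(1-\eta)\log s(\rho)-\frac{\eta}{n!}\sum_\sigma\log s(\sigma).$$

**Assumption 2.3 (Heads and tasks).** *All heads start from $w^h=0$ and $\beta_h=\beta_0>0$. The alignments $\rho_1,\rho_2,\dots$ satisfy one of the following.*

- ***(S1) One head:*** *$n\ge3$, $k=1$, and $\rho_{j+1}(1)\ne\rho_j(1)$ for all $j$.*
- ***(S2) A complete circuit:*** *$n\ge4$ is even, $k=n$, and every $\rho_{j+1}^{-1}\rho_j$ is an involution without fixed points.*

Setting S1 is the initialization under which (1) was proved, because heads with zero scale never move. Setting S2 has one head per query position. It includes alternating between the original task and the reversed one.

**Gradient flow.** For $j=1,2,\dots$ we run gradient flow on $\mathcal L_{\rho_j}$ and use its limit to start the next task.

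Let $y_*>0$ be the value of $y$ for which $s(\sigma)\propto\exp(y\,\#\{h\le k:\sigma(h)=\rho(h)\})$ gives probability $1-\eta+\eta/n$ to the event $\sigma(1)=\rho(1)$. A *rest state* for $\rho$ is a parameter with the following properties:

- all heads have the same scale $b$;
- head $h$ puts weight $a_{\rm hi}$ on $\rho(h)$ and $a_{\rm lo}$ on every other offset, with $b(a_{\rm hi}-a_{\rm lo})=y_*$;
- the conserved quantities $C_h$ in (3) below have their initial value $0$.

Rest states are global minimizers of $\mathcal L_\rho$ (Section 3.1). A task is *learned* if its flow converges to one. In S2, a rest state has $\eta(n-1)$ mismatched positions in expectation. Every wrong candidate has at least two, so $s(\rho)\ge1-\eta(n-1)/2$.

## 3 Technical Results

**The constraint behind the law.** For each head define

$$x^h_i=\int_0^{w^h_i}\frac{dz}{\psi'(z)},\qquad Y_h=-\sum_ix_i^h,\qquad C_h=\sum_i\int_0^{w_i^h}\frac{\psi(z)}{\psi'(z)}\,dz. \tag{3}$$

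For softmax, $Y_h=\sum_i(e^{-w_i^h}-1)$ and $C_h=\sum_iw^h_i$.

**Theorem 3.1.** *Consider the model (2) under Assumption 2.1.*

*(a)* ***A constraint for all data:*** *Along the gradient flow of any differentiable function of $s$,*

$$\dot C_h=0,\qquad \dot b_h=\frac4nZ_h\dot Y_h. \tag{4}$$

*(b)* ***Quadratic kernels:*** *If $\psi$ is a polynomial of degree at most two, then $\psi'^2=A+B\psi$ for constants $A,B$, and*

$$\beta_h^2-\frac4n\Big(Z_hY_h+\frac A2Y_h^2\Big)$$

*is conserved by all these flows. If $w^h(0)=0$, then $\beta_h(t)^2\ge\beta_h(0)^2$ under any succession of them.*

*(c)* ***All other kernels:*** *Let $n\ge3$ and $k\le n-1$. If $\psi$ is not a polynomial of degree at most two, every conservation law is locally a function of $C_1,\dots,C_k$. In particular, it does not depend on $\beta$.*

On the softmax curve $w=\alpha(e_1-\mathbf 1/n)$ we have

$$Z=e^{-\alpha/n}(e^\alpha+n-1),\qquad \frac{dY}{d\alpha}=\frac{n-1}{n}e^{\alpha/n}(1-e^{-\alpha}).$$

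Thus (4) becomes $db=4f'(\alpha)\,d\alpha$, which is (1). Remark A.2 of Varre and Flammarion describes their law as holding sample by sample. Part (a) justifies this as an instantaneous identity at points of the curve. Part (c) shows that for $n\ge3$ no choice of formula makes it a per-prompt law on any open set.

**The violations have a sign.** Theorem 3.1 leaves open that the changes in $E$ cancel over time. In our examples they never do. Write $\alpha^{(j)},\beta^{(j)},E^{(j)}$ for the values at the end of a learned task $j$, where $\alpha=\log(a_{\rm hi}/a_{\rm lo})$.

**Theorem 3.2.** *Let $\psi=\exp$. Under Assumptions 2.2 and 2.3, the following hold for every $\beta_0>0$.*

*(a)* ***Two outcomes:*** *The flow on each task converges, either to a rest state or to a point with $\beta=0$. The first task is learned, and $E^{(1)}=\beta_0^2$.*

*(b)* ***One-way drift:*** *If task $j+1$ is learned, with $j\ge1$, then*

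$$E^{(j+1)}<E^{(j)},\qquad \beta^{(j+1)}<\beta^{(j)},\qquad \alpha^{(j+1)}>\alpha^{(j)}.$$

*(c)* ***Finite lifetime:*** *There is a finite $N(\beta_0)$ such that exactly the first $N(\beta_0)$ tasks are learned. At the end of every later task, $\beta=0$ and $s$ is uniform. For a fixed setting, $n$ and $\eta$, the number $N(\beta_0)$ does not depend on the task sequence and is bounded over $0<\beta_0\le1$.*

All learned tasks end at the same optimal loss, so the final losses give no warning of the collapse. The first-layer attention even becomes sharper with each task.

**Proposition 3.3.** *Let $\psi(w)=1+w+w^2/2$ on $I=(-1,\infty)$. Under Assumptions 2.2 and 2.3, every task is learned, and $\beta^{(j)}$ is the same for all $j$.*

### 3.1 The geometry of a switch and the lifetime of the circuit

Consider a switch from a rest state for $\rho^{\rm old}$ to the task $\rho^{\rm new}$. Each head has three classes of offsets: its old target (class 1), its new target (class 2), and the other $m$ offsets (class 3).

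In S1, the loss and the starting point are invariant under permutations of class 3. In S2, relabel offsets so that $\rho^{\rm new}=\mathrm{id}$. The loss and the starting point are then invariant under the permutations that commute with $\rho^{\rm old}$, acting on heads and offsets together. The orbits of this group on head–offset pairs are the three classes.

By uniqueness of solutions, the flow is therefore described by one scale $b$ and three logits $w_1,w_2,w_3$. The same holds on the first task, with any admissible $\rho^{\rm old}$. Sums over offsets count class 3 with multiplicity $m$.

Let $M_1(\sigma)$ and $M_2(\sigma)$ count the heads at which $\sigma$ agrees with $\rho^{\rm old}$ and $\rho^{\rm new}$, respectively. Put

$$y_i=b(a_i-a_3)\quad(i=1,2),\qquad \Phi(y)=\frac1k\log\sum_\sigma e^{y_1M_1+y_2M_2}.$$

Under $s$, the probability that $\sigma(h)$ equals a given offset of class $i$ is $s_i$, where $s_1=\partial_1\Phi$, $s_2=\partial_2\Phi$ and $s_1+s_2+ms_3=1$. Under the smoothed label, these probabilities are $\mu_1=\mu_3=\eta/n$ and $\mu_2=1-\eta+\eta/n$. Up to a constant, $\mathcal L/k$ equals

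$$F(y)=\Phi(y)-\mu_1y_1-\mu_2y_2 .$$

By Lemma C.1, $F$ has positive definite Hessian, and $s_i=\mu_i$ for all $i$ at $y=(0,y_*)$. Hence this point is the unique minimizer of $F$, and $F$ has compact sublevel sets. The full loss is convex in the scores $b_ha^h_i$, so rest states minimize it globally.

Use the coordinates $U=x_1-x_3$ and $V=x_2-x_3$ on $\{C=0\}$, and the time $d\tau=(b/Z)\,dt$. Primes on dynamical variables denote $d/d\tau$. Lemma B.1 gives

$$U'=s_3-s_1,\qquad V'=1-\eta+s_3-s_2,\qquad db=\vartheta:=\frac4nZ\big[(na_1-1)\,dU+(na_2-1)\,dV\big]. \tag{5}$$

The first two equations say that $(U,V)'=-\Lambda\nabla F(y)$, where $\Lambda=\mathrm I_2+\frac1m\mathbf 1\mathbf 1^\top$.

*Sketch of proof of Theorem 3.2.* A learned switch is a path from the $U$-axis to the $V$-axis. Fold it along the diagonal. We show that its second half lies strictly outside the mirror image of its first half. The form $d\vartheta$ has one sign on the region between them, so Green's theorem gives a strict loss in $E$. By compactness, this loss is bounded below until the head is very sharp. A sufficiently sharp head loses its whole scale before its attention can move.

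At large scale, the path approaches the solution $\Gamma$ of $\dot y=-\Lambda\nabla F(y)$ that runs from $(y_*,0)$ to $(0,y_*)$. Define

$$\mathcal A=\frac15\int_\Gamma y_1y_2(y_2-y_1)\,(y_1\,dy_2-y_2\,dy_1). \tag{6}$$

This constant depends on $n$, $\eta$ and the setting, but not on the kernel.

**Theorem 3.4.** *Under Assumptions 2.1–2.3, with $n$ and $\eta$ fixed, we have $\mathcal A>0$ and the following.*

*(a)* ***Drift per task:*** *A switch from a rest state with sufficiently large $b$ is learned. As $b\to\infty$, it changes $b$ by*

$$-\Big(4(n-2)n^3\mathcal A\,\frac{\psi(0)^4\,\psi'''(0)}{\psi'(0)^5}+o(1)\Big)\,b^{-5}.$$

*(b)* ***Lifetime:*** *For $\psi=\exp$, as $\beta_0\to\infty$,*

$$N(\beta_0)\sim\frac{\beta_0^{12}}{24(n-2)n^3\mathcal A}.$$

When $\psi'''(0)\neq0$, its sign decides the direction of the drift at large scale. Softmax loses scale, whereas the normalized sigmoid, with $\psi'''(0)=-1/8$, gains it.

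### 3.2 Limitations and conclusion

**Limitations.** All results concern the simplified architecture and continuous-time gradient flow. The examples also use label smoothing, distinct responses and the symmetries of S1 or S2. We prove no lifetime bound for the dot-product loss or for several heads with unequal scales.

Permanent failure relies on the parametrization by $\beta^2$ and on training to convergence. With finite training times, $\beta$ stays positive. It can still be made arbitrarily small after $N(\beta_0)+1$ tasks: choose the times from the last task backwards and use continuous dependence. For a quadratic kernel, Theorem 3.1(b) excludes this under every schedule.

**Conclusion.** The coupling found by Varre and Flammarion holds on every prompt as a constraint on velocities. For $n\ge3$, it is a conservation law only for kernels of degree at most two. Softmax and its Taylor polynomial agree to second order at initialization, yet on our task sequences the first learns finitely many tasks and the second learns all of them.

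## A Proofs of Main Results

### A.1 Proof of Theorem 3.1

**(a)** Fix a head and drop its index. Let $g_i$ be minus the derivative of the loss with respect to the score $ba_i$, and let $\bar g=\sum_ia_ig_i$. Adding a constant to all $n$ scores of a head does not change $s$, so $\sum_ig_i=0$. The chain rule gives

$$\dot b=4b\bar g,\qquad \dot w_i=\frac bZ\psi'(w_i)(g_i-\bar g),\qquad \dot x_i=\frac bZ(g_i-\bar g). \tag{7}$$

Hence $\dot C=\sum_i\psi(w_i)\dot x_i=0$ and $\dot Y=nb\bar g/Z$. This proves (4).

**(b)** Since $\psi'>0$, differentiation shows that $\psi'^2=A+B\psi$ for some $A,B$ exactly when $\psi''$ is constant. In that case

$$dZ=\sum_i\psi'(w_i)^2dx_i=-A\,dY+B\,dC.$$

By (4), the stated quantity has derivative $-\frac4nY(\dot Z+A\dot Y)=0$.

Starting from $w=0$, we have $C=0$ and $Z+AY=n\psi(0)$ at all times. The law then reads

$$b=b(0)+\frac2nY\big(Z+n\psi(0)\big). \tag{8}$$

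Finally $Y\ge0$, because $C+\psi(0)Y=\sum_i\int_0^{w_i}(\psi-\psi(0))/\psi'\ge0$.

**(c)** We first find the span of the per-prompt gradients. For $\sigma\ne\mathrm{id}$, take a prompt in which $\sigma$ is the only candidate whose response differs from $r(\mathrm{id})$. Its loss gradient is a nonzero multiple of $\nabla s(\sigma)$. Since $\sum_\sigma s(\sigma)=1$, the span contains $\nabla\log s(\sigma)$ for every $\sigma$.

Query position $n$ has no head. Comparing two candidates that differ by exchanging $\sigma(h)$ and $\sigma(n)$ shows that the span contains every $\nabla[b_h(a^h_i-a^h_j)]$.

For fixed $h$, these gradients span the velocities (7) with $\sum_ig_i=0$. They form a space $\mathcal H_h$ of dimension $n-1$, since $\dot w=0$ forces $g=0$. By (a) and a dimension count, $\mathcal H_h$ is the common kernel, among the $n+1$ coordinates of head $h$, of

$$dC_h\quad\text{and}\quad\omega_h=db_h-\tfrac4nZ_h\,dY_h .$$

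A conservation law $H$ therefore satisfies $dH=\sum_h(\lambda_h\omega_h+\lambda_h'\,dC_h)$ for some coefficients, where $\lambda_h=\partial H/\partial b_h$ is continuous.

Let $X,X'$ be smooth sections of $\mathcal H_h$ that depend only on head $h$. The function $H$ is constant along both flows, and hence along their commutator. Thus

$$0=dH([X,X'])=\lambda_h\,\omega_h([X,X'])=\tfrac4n\lambda_h\,(dZ_h\wedge dY_h)(X,X').$$

The projection of $\mathcal H_h$ to the logits is all of $\ker dC_h$. So $\lambda_h=0$ wherever $dZ_h,dY_h,dC_h$ are independent.

In the basis $(dx_i)$, these three forms have coefficients $\psi'(w_i)^2$, $-1$ and $\psi(w_i)$. By the first sentence of (b), the functions $\psi'^2,1,\psi$ are linearly independent. Their determinant at $(w_1,w_2,w_3)$ is then a nonzero analytic function, so it is nonzero on a dense set. Hence every $\lambda_h$ vanishes identically, and $H$ is locally a function of the $C_h$. ∎

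### A.2 Proof of Theorem 3.2

On the first task, $U$ stays zero by (P2) of Lemma C.1. Hence $b=\beta_0^2+4f(\alpha)$, and $y_2$ is a strictly increasing, unbounded function of $V\ge0$. Moreover $V'=\frac n{n-1}(\mu_2-s_2)$ has the sign of $y_*-y_2$. The flow therefore converges to the rest state with $E=\beta_0^2$.

Lemma B.3 covers every switch from a rest state. Points with $\beta=0$ are stationary for all tasks. This proves (a).

Index rest states by their coordinate $U>0$ on the axis. As $U$ increases, $\alpha$ increases from $0$ to $\infty$, and $b=y_*/(a_{\rm hi}-a_{\rm lo})$ decreases from $\infty$ to $y_*$. So $E=E(U)$ is continuous and strictly decreasing. Lemma B.4 shows that a learned switch lowers $E$, which gives (b).

For (c), fix $U_->0$ and suppose that a rest state has $U\ge U_-$. By (b) and Lemma B.5(a), every later learned switch starts in $[U_-,U_+]$. By Lemma B.5(b), each lowers $E$ by at least a fixed positive amount. Since $E$ is bounded on that interval, the number of later learned tasks is bounded in terms of $U_-$, $n$, $\eta$ and the setting.

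This proves finiteness. It also gives the uniform bound, because $\beta_0\le1$ implies $E^{(1)}\le1$. The system (5) is the same for every switch, so $N(\beta_0)$ does not depend on the sequence. ∎

### A.3 Proof of Proposition 3.3

Here $\psi'^2=2\psi-1$, so $Y=Z-n$, and (8) reads $b=\beta_0^2+\frac2n(Z^2-n^2)\ge\beta_0^2$.

During a task, $y$ stays in a sublevel set of $F$, so $b(\max_ia_i-\min_ia_i)$ is bounded. Since $C=0$, some $w_i\le0$. Therefore $\max_ia_i-\min_ia_i\ge1/n-1/Z$. It follows that $Z$ and $b$ are bounded, and that the logits are bounded above.

Each summand of $C$ tends to $-\infty$ as $w_i\to-1$, so the logits also stay away from $-1$. The trajectory is thus precompact, and its limit points are stationary.

At a stationary point with $b>0$, (7) gives $g=0$, so $y=(0,y_*)$. On the axis $U=0$, the value $y_2$ has the sign of $V$ and is strictly increasing in $V>0$, by Lemma B.1. The limit is therefore a unique rest state, with the same $b$ for every task. ∎

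### A.4 Proof of Theorem 3.4

**Positivity of $\mathcal A$.** The proofs of Lemmas B.2 and B.4 apply to $\Gamma$ with $(U,V)=y$. In this case (11) holds because $D_vy_+=D_uy_-=0$ and $D_uy_+=D_vy_-=1$. In the first-crossing argument, the two score vectors are exact mirror images.

So the folded curve encloses a nonempty open region $\mathcal D\subset\{0<y_1<y_2\}$. The form in (6) is invariant under the fold, and its exterior derivative is $y_1y_2(y_2-y_1)\,dy_1\wedge dy_2$. Hence

$$\mathcal A=\iint_{\mathcal D}y_1y_2(y_2-y_1)\,dy_1dy_2>0.$$

**(a)** Let the starting scale be $b_0=1/\delta$, and put $c=\psi'(0)^2/(n\psi(0))$. Near the origin,

$$(a_1-a_3,\ a_2-a_3)=c\,(U,V)+O(|(U,V)|^2),$$

and the coefficients of $\vartheta$ are $O(|(U,V)|)$.

Consider the region $|(U,V)|\le R\delta$, $|b-b_0|\le1$, for a constant $R$. There, in the time $\tilde\tau=cb_0\tau$,

$$y=cb_0(U,V)+O(\delta),\qquad \frac{dy}{d\tilde\tau}=-(\Lambda+O(\delta))\nabla F(y). \tag{9}$$

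The point $y$ stays in the compact convex set $\{F\le F(y_*,0)\}$. If $R$ is large enough, the bound on $(U,V)$ is therefore never reached.

On this set $F$ is strongly convex, and $dF/d\tilde\tau\le-\frac12|\nabla F|^2$ for small $\delta$. Thus $|\nabla F|$ decays exponentially in $\tilde\tau$, uniformly in $\delta$. The $(U,V)$-path has length $O(\delta)$, so $b-b_0=O(\delta^2)$ and the bound on $b$ is never reached either. The task is learned.

By (9), as $\delta\to0$ the curves $cb_0(U,V)$ converge to $\Gamma$ in $C^1$ on bounded time intervals. Their velocities have a common integrable bound.

Let $\hat f(U,V)$ be the integral of $\vartheta$ along the segment from the origin, and put $E=b-\hat f$. For softmax this agrees with (1) on the axes. By Lemma B.1,

$$d\vartheta=\big[\kappa\,UV(U-V)+O(|(U,V)|^4)\big]\,dU\wedge dV,\qquad \kappa=4mn\,\psi(0)^2c^3\,\frac{\psi'''(0)}{\psi'(0)}.$$

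The radial homotopy formula of the Poincaré lemma gives

$$\vartheta-d\hat f=\Big[\frac\kappa5UV(U-V)+O(|(U,V)|^4)\Big](U\,dV-V\,dU).$$

Integrate this along the path. By dominated convergence, $E$ changes by $-(\kappa c^{-5}\mathcal A+o(1))\delta^5$, and

$$\kappa c^{-5}=4mn^3\,\psi(0)^4\psi'''(0)/\psi'(0)^5.$$

Along the rest states, $dU/db=O(b^{-2})$ and $d\hat f/dU=O(b^{-1})$. So $dE/db=1+O(b^{-3})$, and $b$ has the same asymptotic change as $E$.

**(b)** Put $c_*=4mn^3\mathcal A$ and fix $\varepsilon\in(0,1)$. By (a), there is $b^\circ$ such that each switch from $b\ge b^\circ$ is learned and lowers $b^6$ by an amount in $[6c_*(1-\varepsilon),6c_*(1+\varepsilon)]$.

The first task ends with $b=\beta_0^2+o(1)$. Once $b<b^\circ$, the number of further learned tasks is bounded independently of $\beta_0$, by Section A.2. Letting $\beta_0\to\infty$ and then $\varepsilon\to0$ gives $N(\beta_0)\sim\beta_0^{12}/(6c_*)$. ∎

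## B The Dynamics of One Switch

**Lemma B.1 (Reduced equations and curvature).** *Under Assumptions 2.1–2.3, equations (5) hold, and*

$$d\vartheta=\frac{4m}n\,\Xi\,Z^2(a_1-a_2)(a_1-a_3)(a_2-a_3)\,dU\wedge dV.$$

*Here $\Xi$ is smooth and equals $\psi'''(0)/\psi'(0)$ at $w=0$. For softmax, $\Xi\equiv1$. Moving outward along either positive axis with $db=\vartheta$ strictly increases both $b$ and $a_{\rm hi}-a_{\rm lo}$.*

*Proof.* For our loss, $g_i=\mu_i-s_i$. So (7) gives the equations for $U$ and $V$.

On $\{C=0\}$ we have $\sum_ia_i\,dx_i=0$. Therefore

$$dx_3=-a_1\,dU-a_2\,dV,\qquad dY=-n\,dx_3-dU-dV.$$

This gives the formula for $\vartheta=\frac4nZ\,dY$. On a positive axis it shows that the large logit rises, the others fall, and $\vartheta>0$.

Write $\psi_i=\psi(w_i)$, and define $G$ by $G(\psi(w))=\psi'(w)^2$. Then $dZ=\sum_iG(\psi_i)\,dx_i$. At the three points $\psi_i$, the function $G$ agrees with

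$$c_0+c_1z+\Xi\,(z-\psi_1)(z-\psi_2),$$

where $\Xi$ is the second divided difference of $G$. The first two terms contribute multiples of $dY$ and of $dC=0$. Hence

$$dZ\wedge dY=m\,\Xi\,(\psi_3-\psi_1)(\psi_3-\psi_2)\,dx_3\wedge dY,\qquad dx_3\wedge dY=(a_1-a_2)\,dU\wedge dV.$$

Finally, $G''(\psi)/2=\psi'''/\psi'$, and $G(z)=z^2$ for softmax. ∎

**In the rest of this appendix, $\psi=\exp$.** With $p_i=e^{-w_i}$ we have

$$p_1=p_3-U,\qquad p_2=p_3-V,\qquad p_1p_2p_3^m=1.$$

So $(U,V)\in\mathbb R^2$ are global coordinates. The system (5) is smooth for all real $b$. Its solutions exist for all $\tau$, because $|U'|,|V'|\le2$ and $b'=4Z\bar g$ with $|\bar g|\le1$. On a learned switch, $b/Z$ has a positive limit. The gradient flow then traces the whole solution of (5), with $b>0$ throughout.

Put $u=U+V$ and $v=V-U$. The form $\vartheta$ is invariant under $v\mapsto-v$, and Lemma B.1 gives

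$$d\vartheta=-K\,du\wedge dv,\qquad K>0\ \text{ on }\{0<v<u\}. \tag{10}$$

**Lemma B.2 (Signs).** *Start (5) from a rest state with $(U,V)=(U_0,0)$. On any interval $[0,\tau_1]$ on which $b\ge0$:*

1. *$U>0$ and $U'\le0$, and $V>0$ for $\tau>0$;*
2. *$v'>0$, and $v'\ge1-\eta$ while $v\le0$;*
3. *$u'>0$ whenever $\tau>0$ and $v\le0$.*

*Proof.* By (P2), the plane $U=0$ is invariant, and $V'=1-\eta$ on $V=0$. The path thus stays in the quadrant, where (P2) gives $U'\le0$. In particular, $a_3\le\min(a_1,a_2)$.

Let $D_u,D_v$ be the lifts of $\partial_u,\partial_v$ that satisfy $db=\vartheta$. Put

$$y_+=y_1+y_2=b(1-na_3),\qquad y_-=y_2-y_1=b(a_2-a_1).$$

We claim that

$$D_vy_+\le0\le D_vy_-\quad\text{if }v\le0,\qquad\quad D_uy_+\ge0,\ \ D_uy_-\ge0\quad\text{if }v\ge0. \tag{11}$$

The field $2D_v$ is the velocity $w_i'=Za_i(g_i-\bar g)$, $b'=4Z\bar g$ with $g=e_2-e_1$. Let $v\le0$ and $d=a_1-a_2\ge0$. Along this field,

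$$b'=-4Zd\le0,\qquad \frac{a_3'}{a_3}=Zd\Big(a_1+a_2+a_3-\sum_ia_i^2\Big)\ge0,$$

because $\sum_ia_i^2\le a_1$. So $y_+'\le0$. Also

$$y_-'=4Zd^2+bZ\sum_ia_i^2(g_i-\bar g)^2\ge0,$$

and this is strict at the starting point.

The field $2D_u$ corresponds to $g=e_1+e_2-\frac2n\mathbf 1$. Along it, $b'=4Z(a_1+a_2-2/n)\ge0$ and

$$(w_1',w_2',w_3')=Za_3\,(ma_1,\ ma_2,\ -a_1-a_2).$$

If $v\ge0$, then $w_2'\ge w_1'\ge w_3'$. So $a_2$ does not decrease, while $a_3$ and $a_1/a_2$ do not increase. This proves (11).

Next put $\kappa_\pm=\frac12(\Phi_{11}\pm2\Phi_{12}+\Phi_{22})>0$ and $\kappa_0=\frac12(\Phi_{22}-\Phi_{11})$. Then

$$d(s_1+s_2)=\kappa_+\,dy_++\kappa_0\,dy_-,\qquad d(s_2-s_1)=\kappa_0\,dy_++\kappa_-\,dy_-. \tag{12}$$

By (P3) and symmetry, $\kappa_0$ has the sign of $y_-$.

The velocities are $\xi:=u'=ns_3-\eta$ and $\zeta:=v'=1-\eta+s_1-s_2$. By (11) and (12), $D_v\xi\ge0$ when $v\le0$, strictly at $\tau=0$. Likewise $D_u\zeta\le0$ when $v\ge0$.

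While $v\le0$, (P1) gives $\zeta\ge1-\eta$. So $v$ crosses zero at most once. After the crossing, we use $\xi-\zeta=2U'\le0$ to get

$$\zeta'=(D_u\zeta)\,\xi+(D_v\zeta)\,\zeta\ge(D_u\zeta+D_v\zeta)\,\zeta.$$

Grönwall's inequality keeps $\zeta$ positive.

Finally, $\xi(0)=0$ and $\xi'=(D_u\xi)\,\xi+(D_v\xi)\,\zeta$. The last term is nonnegative while $v\le0$ and is positive at $\tau=0$. Variation of constants gives the third claim. ∎

**Lemma B.3 (Convergence).** *Gradient flow on a switch from a rest state converges, either to a rest state for the new task or to a point with $b=0$.*

*Proof.* By (7), the flow exists for all $t$ and has $b>0$. So $U$ is nonincreasing and $v$ is increasing, by Lemma B.2.

Suppose that $v\to\infty$. Then $p_2\to0$, $a_2\to1$ and $Z\sim v^{n-1}$. Since $y_2$ is bounded, so is $b$. On the other hand,

$$db=\tfrac4nZ\big[(na_2-1)\,dv+(na_1+na_2-2)\,dU\big].$$

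While $v$ grows from $v_1$ to $v_1+1$, the variation of $U$ is $o(1)$ as $v_1\to\infty$. So $b$ grows by $(4(n-1)/n+o(1))\,v_1^{n-1}$, a contradiction.

Thus $U$ and $v$ are monotone and bounded. The path has finite length, and $b$ converges too. The limit is stationary. By (7), either $b=0$ there, or $g=0$ and hence $y=(0,y_*)$. ∎

**Lemma B.4 (The fold).** *Consider a learned switch from $(U_0,0)$ to $(0,U_1)$. Write its path as a graph $u=u(v)$ for $-U_0\le v<U_1$. Then $U_1\ge U_0$, and $u(v)>u(-v)$ for $0<v<U_0$. Moreover,*

$$E(U_1)-E(U_0)=-\iint_{\mathcal D}K\,du\,dv<0, \tag{13}$$

*where $\mathcal D\subset\{0<v<u\}$ contains the set $\{0<v<U_0,\ u(-v)<u<u(v)\}$.*

*Proof.* Let $\Delta(v)=u(v)-u(-v)$. By Lemma B.2, $\Delta(0)=0$ and $\Delta$ has positive derivative at $0$. Suppose that it has a first positive zero $v_1<\min(U_0,U_1)$.

Reflect the part of the path with $-v_1\le v\le0$. Together with the part $0\le v\le v_1$, it forms a counterclockwise loop in the $(u,v)$-plane. The reflection preserves $\vartheta$, so Green's theorem and (10) give $b(v_1)<b(-v_1)$.

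The attention weights at $\pm v_1$ are mirror images. Hence $y(v_1)$ is the mirror image of $y(-v_1)$, multiplied by a factor in $(0,1]$.

The function $s_1+s_2$ is symmetric in $y$. By (12), it is nondecreasing along rays in the quadrant, since $\kappa_+y_++\kappa_0y_-\ge0$. Therefore $\xi(v_1)\ge\xi(-v_1)>0$. It follows that $\Delta$ has positive derivative at $v_1$, which is impossible at a first zero.

If $U_1<U_0$, letting $v\to U_1$ would give $U_1\ge u(-U_1)>u(-U_0)=U_0$. So $U_1\ge U_0$.

Now fold the whole path, and close it along the axis $u=v$ from $v=U_1$ to $v=U_0$. On this axis $\vartheta=4\,df(\alpha)$. Green's theorem gives (13). ∎

**Lemma B.5 (Sharp heads fail, and the loss per switch is uniform).**

*(a) There is $U_+$ such that no switch with $U_0>U_+$ is learned.*

*(b) Over all learned switches with $U_0$ in a compact subset of $(0,\infty)$, the decrease in $E$ is bounded away from zero.*

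*Proof.* (a) For $\tau\le1$ we have $|U-U_0|\le2$ and $|V|\le2$. So $a_1\to1$ and $Z\to\infty$ as $U_0\to\infty$, uniformly on this interval.

While $b\ge0$, (P1) and (P2) give $s_1\ge\max(s_2,s_3)$, and hence $s_1\ge1/n$. Thus

$$b'=4Z\bar g\le4Z\Big(-\frac{1-\eta}n+o(1)\Big).$$

Since $b(0)\to y_*$, the scale reaches zero before $\tau=1$ when $U_0$ is large. Such a switch is not learned.

(b) Suppose not. Then there are learned switches whose starting points converge to some $U_0>0$ and whose decreases tend to zero.

Their solutions of (5) converge, in $C^1$ on bounded intervals, to the solution started at $U_0$. That solution therefore has $b\ge0$ for all $\tau$. By Lemma B.2, it crosses $v=0$ in finite time, with $u,u',v'>0$.

Hence there are $c,v_0>0$ such that all sufficiently late paths in the sequence have $du/dv\ge c$ on $[-v_0,v_0]$. Their regions $\mathcal D$ contain the triangles $\{0<v<v_0,\ |u-u(0)|<cv\}$. These converge to a triangle on which $K$ has positive integral. This contradicts (13). ∎

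## C Technical Lemma

**Lemma C.1.** *In both S1 and S2, the following hold.*

- ***(P1)*** *$\Phi$ is symmetric and has positive definite Hessian. In particular, $s_1\ge s_2$ if $y_1\ge y_2$.*
- ***(P2)*** *$s_1=s_3$ if $y_1=0$, and $s_1\ge s_3$ if $y_1,y_2\ge0$. The same holds with indices 1 and 2 exchanged.*
- ***(P3)*** *$\Phi_{11}>\Phi_{22}$ if $y_1>y_2$.*

*Proof.* **(P1).** Exchanging each old target with the corresponding new one is a bijection of the candidates that exchanges $M_1$ and $M_2$. The Hessian is the covariance matrix of $(M_1,M_2)$ divided by $k$. This vector takes the values $(k,0)$, $(0,k)$ and $(0,0)$, so the covariance is positive definite.

**Setting S1.** Here $(s_1,s_2,s_3)\propto(e^{y_1},e^{y_2},1)$ and $\Phi_{11}-\Phi_{22}=(s_1-s_2)(1-s_1-s_2)$. Both (P2) and (P3) follow.

**Setting S2.** Put $\ell=n/2$, $P=e^{y_1}$ and $Q=e^{y_2}$. After relabeling, $s(\sigma)\propto\prod_hW_{h,\sigma(h)}$. The matrix $W$ has $\ell$ diagonal blocks $\left(\begin{smallmatrix}Q&P\\P&Q\end{smallmatrix}\right)$ and ones elsewhere.

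**(P2) in S2.** For a $d\times d$ matrix $X$, let $\mathsf r_j(X)$ be the sum of all products of $j$ entries in distinct rows and columns. Expanding the permanent gives the classical rook formula

$$\operatorname{per}(\mathbf 1\mathbf 1^\top+X)=\sum_j\mathsf r_j(X)(d-j)!=\int_0^\infty e^{-z}z^d\sum_j\mathsf r_j(X)z^{-j}\,dz.$$

The last sum factors over blocks with disjoint rows and columns.

Put $\bar P=P-1$, $\bar Q=Q-1$ and $R=z^2+2(\bar P+\bar Q)z+\bar P^2+\bar Q^2$. Applying the formula to the $(1,2)$ and $(1,3)$ minors of $W$ gives

$$s_1\operatorname{per}W=P\int_0^\infty e^{-z}(z+\bar P)R^{\ell-1}dz,\qquad s_3\operatorname{per}W=\int_0^\infty e^{-z}z(z+\bar P+\bar Q)^2R^{\ell-2}dz.$$

Since $(z+\bar P+\bar Q)^2=R+2\bar P\bar Q$, we obtain

$$(s_1-s_3)\operatorname{per}W=\bar P\int_0^\infty e^{-z}R^{\ell-2}\big[(1+z+\bar P)R-2\bar Qz\big]dz.$$

This vanishes when $\bar P=0$. It is nonnegative when $\bar P,\bar Q\ge0$, because then $R\ge2\bar Qz$.

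**(P3) in S2.** Let $\nu_i$ be the number of diagonal blocks that contain exactly $i$ of the cells $(h,\sigma(h))$. Put

$$J=2\nu_0+\nu_1=n-M_1-M_2,\qquad T=\nu_0+\nu_1.$$

Let $D(c,d)$ count the permutations of $2c+d$ points that avoid $c$ disjoint diagonal $2\times2$ blocks and the $d$ remaining diagonal cells. The total weight of the candidates with given $\nu$ is

$$\frac{\ell!}{\nu_0!\,\nu_1!\,\nu_2!}\,(P^2+Q^2)^{\nu_2}\,(2P+2Q)^{\nu_1}\,D(\nu_0,\nu_1). \tag{14}$$

Given the number of cells used in each block, the choices within the blocks are independent. With $\lambda=2PQ/(P^2+Q^2)$, this gives

$$\mathbb E[M_1-M_2\mid\nu]=\frac{P-Q}{P+Q}\,(M_1+M_2+2\lambda\nu_2).$$

Consequently,

$$\operatorname{Var}M_1-\operatorname{Var}M_2=\frac{P-Q}{P+Q}\Big[(1-\lambda)\operatorname{Var}J+\lambda\operatorname{Cov}(J,J+2T)\Big].$$

If $P>Q$, then $0<\lambda<1$, and $\operatorname{Var}J>0$. It therefore suffices to show that $\chi(j)=j+2\,\mathbb E[T\mid J=j]$ is nondecreasing on the support of $J$.

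*Small values.* We have $D(0,1)=D(1,0)=D(1,1)=0$. So $J\ne1$, $\chi(0)=0$, $\chi(2)=6$ and $\chi(4)\ge8$.

The value $J=3$ occurs only if $\ell\ge3$, and then $\chi(3)=9$. In that case, given $J=4$, formula (14) and $D(1,2)\ge D(2,0)$ show that $T=3$ is at least as likely as $T=2$. Hence $\chi(4)\ge9$.

*Values $4\le j<n$.* If $2c+d\ge4$, the cyclic shift by two shows that $D(c,d)>0$. Given $J=j$, the support of $T$ is thus the integer interval from $\lceil j/2\rceil$ to $\min(j,\ell)$. Both endpoints are nondecreasing in $j$.

By (14), the conditional law of $T$ is proportional to a function of $t$ alone times

$$\Theta(j,t)=\frac{D(j-t,\,2t-j)}{(j-t)!\,(2t-j)!}.$$

We show that $\Theta(j+1,t+1)\,\Theta(j,t)\ge\Theta(j+1,t)\,\Theta(j,t+1)$. The conditional laws then increase in likelihood-ratio order, and so do their means.

Put $c=j-t$ and $d=2t-j$. The right side vanishes unless $c,d\ge1$, and in that case the inequality reads

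$$\frac{D(c,d+1)}{D(c+1,d-1)}\cdot\frac{D(c,d)}{D(c-1,d+2)}\ \ge\ \frac c{c+1}\cdot\frac d{d+2}. \tag{15}$$

The first ratio is at least one, because merging two forbidden cells into a block only adds constraints.

For the second ratio, draw uniformly a permutation $\sigma$ counted by $D(c-1,d+2)$. Let $i,i'$ be two of the $d+2$ points outside the blocks, and let $p=\Pr(\sigma(i)=i')$. By a union bound, the ratio is at least $1-2p$.

If $c=1$, then $d\ge2$, and $p=1/(d+1)$ by symmetry. In this case (15) follows from $\frac{d-1}{d+1}\ge\frac d{2(d+2)}$.

If $c\ge2$, fix one block. When $\sigma(i)=i'$, at least one of the block's two columns is used by a row other than $i'$. Exchange the first such column with column $i'$. The resulting permutation is admissible and sends $i$ into the block.

This map is injective, since it is undone by exchanging the column used by row $i$ with column $i'$. So row $i$ enters the block with probability at least $p$. It also goes to each of the other $d+1$ points outside the blocks with probability $p$. Therefore $(d+2)p\le1$ and $1-2p\ge d/(d+2)$, which proves (15). ∎
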